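# The Price of Avoiding False Interquantile Differences in Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fused quantile regression estimator should estimate a slope accurately at $K$ quantile levels, and should report a difference between neighboring levels only where one exists. We determine how far these aims can be combined. The setting is a linear quantile model on an interval of levels, with a fixed number of bounded predictors, Lipschitz conditional densities bounded above and below, known model constants, and equally spaced levels. Among all estimators whose probability of a false difference is at most a fixed $\alpha\le 0.1$ throughout the model, the minimax mean squared error has order $\min\{K/(n\log K),(n\log n)^{-2/3}\}$. Without the constraint it is $O(1/n)$. Controlling only the false discovery rate does not lower the order. When $K\to\infty$ and $\alpha\to0$ at most polynomially fast, we find the exact constant on either side of the transition, and show that also excluding false nonzero coefficients multiplies the risk by four. Finally, if $K\to\infty$, however slowly, no estimator is both root-$n$ consistent and asymptotically free of false differences at every fixed distribution in the model.

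*Keywords:* Familywise error; Fused adaptive lasso; Minimax lower bound; Oracle property; Quantile regression; Variable selection

## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) is often fitted at several levels to learn where the effect of a predictor changes. Separate fits do not answer this question, because their slopes differ even where the true slopes agree. Jiang, Wang and Bondell (2013) therefore penalized the differences between neighboring slopes. Jiang, Bondell and Wang (2014) added variable selection, which led to the fused adaptive lasso (FAL) and the fused adaptive sup-norm (FAS). Their Theorem 1 states that, for a fixed distribution and a fixed number $K$ of levels, FAL is root-$n$ consistent and identifies every zero coefficient and every zero difference.

We ask how much of this can be retained, by any method, when the grid is refined or the guarantee is made uniform. Very small differences cannot be detected, so we keep only one half of selection consistency: a reported difference should be real. Missed differences are charged only through the estimation error. No minimum signal strength is assumed.

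Related work treats selection over a continuum of levels (Zheng, Peng and He, 2015), fusion of a growing number of covariate groups (Ciuperca, 2017), and the link between fusion and non-crossing constraints (Szendrei, Bhattacharjee and Schaffer, 2024). The closest lower bounds concern sparsity. Yang (2005) and Leeb and Pötscher (2008) showed that consistent selection makes the scaled worst-case risk unbounded. For $s$-sparse Gaussian regression, Song and Cheng (2018) showed that excluding false positives raises the risk from order $s\log(p/s)/n$ to $s\log p/n$. In sparse normal means, thresholding at a small false discovery rate is asymptotically minimax (Abramovich et al., 2006). In change-point regression, Frick, Munk and Sieling (2014) and Li, Guo and Munk (2019) combine accuracy with control of the number of jumps, which does not require each jump to be at a true change. We know of no earlier determination of the minimax cost of excluding false interquantile differences.

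Fusion behaves differently from sparsity in three ways.

1. The cost is nearly linear in the number of hypotheses. For fixed $\alpha$, the risk is multiplied by $K/\log K$ until $K$ reaches order $(n\log n)^{1/3}$.
2. The false discovery rate is as expensive as the familywise error rate.
3. Once $K\to\infty$, the conflict occurs at a single distribution that does not move with $n$.

These statements hold in the smooth, fixed-dimensional model of Section 2.1. The lower bounds cover FAL with any weights and any data-driven tuning.

Section 2 gives the model and an estimator that attains the bounds. Section 3 states the minimax results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Proposed Method

### 2.1. Model Setup

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. The law of $X\in[0,1]^p$ is fixed, $Z=(1,X^T)^T$, and $\Gamma=E(ZZ^T)$ is nonsingular. Let $J\subset(0,1)$ be a closed interval containing $[a,b]$ in its interior, with $D=b-a>0$. The levels are
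$$\tau_k=a+(k-1)w,\qquad w=D/(K-1),\qquad k=1,\dots,K.$$
We call $I_k=[\tau_k,\tau_{k+1}]$ the $k$th *cell*.

We study the slope of one predictor, selected by the coordinate vector $e$. The other coefficients are unknown nuisance parameters. Let $\mathcal P$ be the set of distributions satisfying the following conditions for all $\tau\in J$ and all $z=(1,x^T)^T$ with $x\in[0,1]^p$.

**(A1)** The law of $Y$ given $X=x$ is continuous, its $\tau$th quantile is $z^T\theta(\tau)$, and $\|\theta(\tau)\|\le M_1$.

**(A2)** $M_0\le z^T\theta'(\tau)\le M$, and $\tau\mapsto z^T\theta'(\tau)$ is $L_1$-Lipschitz.

**(A3)** The slope $\beta(\tau)=e^T\theta(\tau)$ has an $L$-Lipschitz derivative.

By (A2), the conditional density is Lipschitz and lies between $1/M$ and $1/M_0$ over the relevant range. Put
$$\chi(x)=\frac{z^T\Gamma^{-1}e}{e^T\Gamma^{-1}e},\qquad \sigma=M(e^T\Gamma^{-1}e)^{1/2}.$$
We assume $0<M_0<M\le M_1$, $L>0$ and $L_1\ge L\max_x|\chi(x)|$, so that $M$ and $L$ are the binding constants. All these constants, and $\Gamma$, are treated as known.

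Write $\beta_k=\beta(\tau_k)$. The loss of an estimator is
$$\mathrm{ISE}=K^{-1}\sum_{k=1}^K(\hat\beta_k-\beta_k)^2 .$$
The estimator has a *split* at cell $k$ if $\hat\beta_{k+1}\ne\hat\beta_k$, and the split is *false* if $\beta_{k+1}=\beta_k$. It has a *false nonzero* if $\hat\beta_k\neq0=\beta_k$ for some $k$.

**Example 1.** Let the true slopes be $(0,1,1,4)$. The estimate $(0,0.9,1.1,4)$ has a false split. The estimate $(0,2,2,2)$ makes neither kind of error, although it misses a difference. The zero vector never makes either error, so the constraints below can always be met.

Let $R_F$ be the infimum of $\sup_{P\in\mathcal P}E_P(\mathrm{ISE})$ over all estimators satisfying
$$\sup_{P\in\mathcal P}P(\text{some false split})\le\alpha. \tag{1}$$
Define $R_S$ in the same way under the stronger requirement
$$\sup_{P\in\mathcal P}P(\text{some false split or some false nonzero})\le\alpha. \tag{2}$$
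Throughout, $n^{-A}\le\alpha\le0.1$ for a fixed $A>0$. We write
$$\ell=\log\frac1\alpha,\qquad K^*=\Big(\frac{n\log n}{\ell^2}\Big)^{1/3},\qquad \bar K=\min(K,K^*),\qquad \delta^2=\frac{\bar K\ell^2}{n(\ell+\log\bar K)} .$$
The constants $c,C,n_0$ depend only on the model and on $A$. They never depend on $K$ or $\alpha$.

### 2.2. Certified Fusion Estimator

Let $\tilde\theta(\tau)$ be the conventional quantile regression estimator, and let $\tilde\beta=e^T\tilde\theta$. We first find cells where the slope can be certified to change, and then fuse across all other cells. Simultaneous kernel tests for a derivative are familiar from Chaudhuri and Marron (1999) and Dümbgen and Spokoiny (2001). The triangular kernel, and the matching perturbation in our lower bound, come from optimal recovery (Korostelev, 1993; Donoho, 1994).

We use $m$ windows $\psi_j$, which are probability densities with centers $\bar\tau_j$.

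* *Coarse grid, $K\le K^*$.* Put $h=w$, $m=K-1$ and $B=0$. Let $\psi_j$ be uniform on $I_j$.
* *Fine grid, $K>K^*$.* Put $h=\eta_2/L$, with $\eta_2$ given in (3) below. Put $m=\lfloor D/h\rfloor+1$, $\bar\tau_j=a+(j-1)h$ and $B=L(h/3+w)$. Let $\psi_j(\tau)=h^{-1}(1-|\tau-\bar\tau_j|/h)_+$.

The local gradient $g_j=\int\psi_j\beta'$ is estimated by $\hat g_j=-\int\tilde\beta\,d\psi_j$. On a coarse grid this is just $(\tilde\beta_{j+1}-\tilde\beta_j)/w$. Define
$$H(\tau)=E\frac{ZZ^T}{Z^T\theta'(\tau)},\qquad \gamma(\tau)=H(\tau)^{-1}e,\qquad s_j^2=\frac{\gamma(\bar\tau_j)^T\Gamma\gamma(\bar\tau_j)\,\|\psi_j\|_2^2}{n},\qquad \bar s=\frac{\sigma\|\psi_1\|_2}{\sqrt n}.$$
The eigenvalues of $\Gamma^{-1/2}H\Gamma^{-1/2}$ lie in $[1/M,1/M_0]$, so $c\bar s\le s_j\le\bar s$.

Following Hendricks and Koenker (1992), estimate $H(\tau)$ by $n^{-1}\sum_iZ_iZ_i^T/\hat q_i$, where $\hat q_i$ is $n^{1/4}Z_i^T\{\tilde\theta(\tau+n^{-1/4})-\tilde\theta(\tau)\}$ truncated to $[M_0,M]$. Let $\hat s_j$ be the resulting estimate of $s_j$, capped at $\bar s$. If the estimated matrix is singular, take $\hat s_j=\bar s$.

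With $\bar\Phi=1-\Phi$ the standard normal tail, set
$$t=\bar\Phi^{-1}\{\alpha/(4m)\},\qquad \rho=C_0tn^{-1/2}+2\bar sn^{-1/15},$$
where $C_0$ is a constant fixed in the Appendix. The estimator has three steps.

1. On a coarse grid, *open* cell $k$ if $|\hat g_k|>t\hat s_k+\rho$. On a fine grid, open it if $|\hat g_j|>t\hat s_j+\rho+B+L\,\mathrm{dist}(\bar\tau_j,I_k)$ for some $j$. All other cells are *closed*.
2. The open cells cut the levels into segments. On each segment, use the average of the $\tilde\beta_k$, truncated to $[-M_1,M_1]$. This is the certified fusion (CF) estimator.
3. For variable selection, set to zero every segment on which $\min_k|\tilde\beta_k|\le\rho$. We call the result CFS.

**Proposition 1.** *Under (A1)–(A3), for $n\ge n_0$ and every $K\ge2$, CF satisfies (1) and CFS satisfies (2).*

## 3. Minimax Properties

### 3.1. The Rate and the Exact Constants

**Theorem 1.** *Under (A1)–(A3), for all $n\ge n_0$, $K\ge2$ and $n^{-A}\le\alpha\le0.1$,*
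$$c\,\delta^2\le R_F\le R_S\le C\delta^2 .$$
*The upper bound is attained by CFS.*

For fixed $K$, the price relative to $1/n$ is $\log(1/\alpha)$. For fixed $\alpha$, the risk has order $\min\{K/(n\log K),(n\log n)^{-2/3}\}$.

The logarithm in the denominator has a simple explanation. On a coarse grid, a prescribed cell is opened reliably only when the gradient has order $(K\log K/n)^{1/2}$. Accurate estimation, however, needs only a few valid splits in each stretch where the slope moves. The largest noise terms in the stretch supply those splits at a gradient smaller by a factor $\log K$.

To state the constants, let $\mu(x)=(2\log x+2\ell)^{1/2}-(2\log x)^{1/2}$ and
$$\eta_1=\frac{\sigma\mu(K)}{(nw)^{1/2}},\qquad \eta_2=\Big\{\frac{3L\sigma^2\mu(n^{1/3})^2}{2n}\Big\}^{1/3}. \tag{3}$$

**Theorem 2.** *Assume (A1)–(A3). Let $n\to\infty$, $K\to\infty$ and $\alpha\to0$, with $\alpha\ge n^{-A}$. Suppose that either $K/K^*\to0$ and $\eta=\eta_1$, or $K/K^*\to\infty$ and $\eta=\eta_2$. Then*
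$$R_F\sim\frac{D^2\eta^2}{12},\qquad R_S\sim\frac{D^2\eta^2}{3}.$$
*These values are attained by CF and CFS, respectively.*

For instance, if $K=o(K^*)$ and $\ell=o(\log K)$, then $R_F\sim D\sigma^2K\ell^2/(24\,n\log K)$.

The least favorable slope is close to a line of gradient $\eta$ that starts at zero and is interrupted by short flat stretches. Requirement (1) forces a constant fit. Requirement (2) forces that constant to be zero, which accounts for the factor four.

**Remark 1.** Replace (1) by the weaker condition that the expected proportion of false splits among all splits is at most $\alpha$ throughout $\mathcal P$, with $0/0=0$. The Appendix proves the lower bounds for $R_F$ under this condition. The statements about $R_F$ in both theorems therefore hold for false discovery rate control as well.

### 3.2. A Fixed Distribution

Oracle properties are usually stated at one distribution at a time. That formulation does not escape the lower bound. Put $q_n=\min\{K,(n\log n)^{1/3}\}$.

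**Theorem 3.** *Let $K=K_n\to\infty$, and let $0<\kappa_n\to0$. For every sequence of estimators there is a $P\in\mathcal P$, not depending on $n$, such that*
$$\limsup_{n\to\infty}P\Big(\text{some false split, or }\ \mathrm{ISE}>\kappa_n\frac{q_n}{n\log q_n}\Big)=1 .$$
*In particular, no sequence of estimators satisfies both $P(\text{some false split})\to0$ and $\mathrm{ISE}=O_P(1/n)$ for every $P\in\mathcal P$.*

Thus Theorem 1 of Jiang, Bondell and Wang (2014) has no extension to all of $\mathcal P$ for any diverging number of equally spaced levels, whatever the estimator. The rate in Theorem 3 is sharp. Theorem 1, with $\alpha\to0$ slowly, attains it up to an arbitrarily slowly growing factor.

### 3.3. Weaker Guarantees

FAS aims to decide only whether a slope is constant over the entire grid. A guarantee of that kind has a cost free of $K$, even together with selection at each level.

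**Proposition 2.** *Under the conditions of Theorem 1, there is an estimator with $\sup_{\mathcal P}E_P(\mathrm{ISE})\le C\ell/n$ and the following property. For each $P\in\mathcal P$, with probability at least $1-\alpha$, it has no false nonzero and, if $\beta_1=\dots=\beta_K$, no split.*

In contrast, one flat stretch of unknown position is already expensive. Let $\mathcal P_1$ consist of those $P\in\mathcal P$ for which $\{k:\beta_{k+1}=\beta_k\}$ is a set of consecutive integers.

**Proposition 3.** *Under the conditions of Theorem 1, put $q=\min(q_n,1/\alpha)$. If an estimator has false split probability at most $\alpha$ on $\mathcal P_1$, then $E_P(\mathrm{ISE})\ge cq/(n\log q)$ for some $P\in\mathcal P$ whose slope is strictly increasing on $[a,b]$.*

## 4. Conclusion and Discussion

On a growing grid, a fused estimator cannot both keep the root-$n$ rate throughout $\mathcal P$ and have every split be trustworthy. Theorems 1 and 2 give the best possible compromise. Proposition 2 shows that the cost comes from asserting *where* a slope changes. When accuracy is the main concern, one can report the tests separately from the estimate, or fuse only whole coefficient vectors.

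The results have limits. The dimension $p$ is fixed. The exact constant is not determined when $K\asymp K^*$, when $K$ is bounded, or when $\alpha$ is fixed. The estimators use the model constants, and $C_0$ has not been optimized. They establish attainability, and we make no claim about their performance in small samples.

## Appendix

Throughout, $n$ is large and $\nu_n=(\log n/n)^{1/2}$. A statement holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A-2})$, uniformly in $P$, $K$ and $\alpha$. For random variables, $\|\cdot\|_r$ is the $L_r$ norm. The definitions give
$$m\asymp h^{-1}\asymp\bar K,\quad \bar s\asymp(m/n)^{1/2},\quad t^2\asymp\ell+\log m,\quad \delta\asymp\bar s\ell/t,\quad B\le C\delta,\quad \bar K\delta\le C\bar K/K^* . \tag{4}$$
The last bound uses the monotonicity of $x/(\ell+\log x)$ for $x\ge1$. Moreover,
$$\rho/\delta\le C\{m^{-1/2}\log(2m)+tn^{-1/15}\}.$$
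Hence $\rho\le C\delta$, and $\rho=o(\delta)$ if $K\to\infty$.

### A.1. Gaussian Approximation

Let $U_i$ be the conditional distribution function of $Y_i$ evaluated at $Y_i$. It is uniform and independent of $X_i$. Let $\bar Z$ be the mean of the $Z_i$, and put
$$W(\tau)=n^{-1}\sum_{i\le n}Z_i\{\tau-I(U_i\le\tau)\}.$$
Fix a closed interval $J_1$ in the interior of $J$ that contains $[a,b]$ in its interior. The first lemma is the classical uniform Bahadur representation (cf. Koenker and Portnoy, 1987), with the probability bound that we need.

**Lemma 1.** *W.o.p., uniformly in $\tau\in J_1$,*
$$\|\tilde\theta(\tau)-\theta(\tau)\|\le C\nu_n,\qquad \|\tilde\theta(\tau)-\theta(\tau)-H(\tau)^{-1}W(\tau)\|\le C\nu_n^{3/2}.$$

*Proof.* We use the following form of Talagrand's inequality (Giné and Guillou, 2002). Over a uniformly bounded VC-type class with variances at most $v^2$, where $v^2\ge1/n$, the centered empirical means are uniformly $O(v\nu_n+\nu_n^2)$ w.o.p.

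Put $\Psi_n(\vartheta)=n^{-1}\sum_iZ_iI(Y_i\le Z_i^T\vartheta)$ and $\Psi=E\Psi_n$. Then $\Psi_n(\vartheta)-\tau\bar Z$ is a subgradient of the average check loss. By (A2), for small $u$,
$$\Psi\{\theta(\tau)+u\}-\tau EZ=H(\tau)u+O(\|u\|^2).$$
W.o.p., $\sup\|\Psi_n-\Psi\|+\|\bar Z-EZ\|\le C\nu_n$. For a large constant $C_1$, the subgradient at $\theta(\tau)+u$ then has positive inner product with $u$ on the sphere $\|u\|=C_1\nu_n$. Convexity gives the first claim.

For $\|u\|\le C_1\nu_n$, the functions $Z[I\{Y\le Z^T(\theta(\tau)+u)\}-I\{Y\le Z^T\theta(\tau)\}]$ have second moments $O(\nu_n)$. Thus, w.o.p. and uniformly in $\tau$,
$$\Psi_n(\tilde\theta)-\tau\bar Z=-W+H(\tilde\theta-\theta)+O(\nu_n^{3/2}).$$
Almost surely, no fit has more than $p+1$ zero residuals, because the conditional laws are continuous. Since zero is a subgradient at $\tilde\theta$, the left side is $O(1/n)$. ∎

Extend the sample to an infinite sequence, and let $N$ be an independent Poisson variable with mean $n$. Put
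$$V=\sup_\tau\|W(\tau)\|+\|\bar Z-EZ\|+|N-n|/n .$$
The VC expectation bound, the bounded differences inequality and the Poisson tail bound give
$$\|V\|_4\le Cn^{-1/2},\qquad P\{V>C(u/n)^{1/2}\}\le e^{-u}\quad(1\le u\le n). \tag{5}$$

**Lemma 2.** *On an extended probability space there are standard normal variables $G_1,\dots,G_m$ such that those with odd indices are independent, and so are those with even indices. On an event $\mathcal E_0$ of overwhelming probability, for all $j$ and $k$,*
$$|\hat g_j-g_j-s_jG_j|\le CV+\bar sn^{-1/15},\qquad |\hat s_j-s_j|\le\bar sn^{-1/5},\qquad|\tilde\beta_k-\beta_k|\le CV+n^{-1/2}.$$

*Proof.* The third bound follows from Lemma 1. That lemma and (A2) also give $\hat q_i=Z_i^T\theta'(\tau)+O(n^{1/4}\nu_n)$ uniformly. Hoeffding's inequality at the $m$ centers then gives the second bound.

For the first bound, put $\xi_{ij}=\gamma(\bar\tau_j)^TZ_i\psi_j(U_i)$. Then
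$$E\xi_{ij}=O(1),\qquad E\xi_{ij}^2=ns_j^2,\qquad|\xi_{ij}|\le C/h .$$
The function $\gamma$ is Lipschitz, and $d\psi_j$ has total variation $2/h$. Also, $-\int W\,d\psi_j=n^{-1}\sum_{i\le n}Z_i\{1-\psi_j(U_i)\}$ almost surely. Lemma 1 therefore gives
$$\hat g_j-g_j=-n^{-1}\sum_{i\le n}(\xi_{ij}-E\xi_{ij})+O(V+\nu_n^{3/2}/h).$$
W.o.p., $|N-n|\le Cn\nu_n$. By Bernstein's inequality given $N$, summing to $N$ in place of $n$ changes the right side by $O(\nu_n^{3/2}/h)$ w.o.p., for all $j$. Hence
$$\hat g_j-g_j=s_j\zeta_j+O(V+\nu_n^{3/2}/h),\qquad \zeta_j=\frac{nE\xi_{1j}-\sum_{i\le N}\xi_{ij}}{ns_j}.$$
Since $h^{-1}\le C(n\log n)^{1/3}$, we have $\nu_n^{3/2}/h=o(\bar sn^{-1/15})$.

Windows of equal parity have essentially disjoint supports, so the corresponding compound Poisson variables $\zeta_j$ are independent. Each has mean zero and variance one. For $r\ge3$, its $r$th cumulant is at most $\Delta_0^{2-r}$ in absolute value, where $\Delta_0=c(nh)^{1/2}$. Under this cumulant bound, Theorem 2.1 of Döring, Jansen and Schubert (2021) states that
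$$P(\pm\zeta_j\ge x)=\bar\Phi(x)\,e^{O(x^3/\Delta_0)}\,[1+O\{(1+x)/\Delta_0\}],\qquad0\le x\le c\Delta_0 .$$
The relative error is $O(n^{-1/4})$ for $x\le\log n$. It follows that, for $|x|\le\log n$,
$$\Phi(x-n^{-1/5})\le P(\zeta_j<x)\le P(\zeta_j\le x)\le\Phi(x+n^{-1/5}).$$
Let $\Phi(G_j)$ be the probability integral transform of $\zeta_j$, with independent randomization at atoms. Then $|G_j-\zeta_j|\le n^{-1/5}$ whenever $|\zeta_j|\le\log n$, and this holds for all $j$ w.o.p. ∎

Let $\mathcal E$ be the part of $\mathcal E_0$ on which
$$\max_j\{|\hat g_j-g_j-s_jG_j|+t|\hat s_j-s_j|\}\le\rho,\qquad\max_k|\tilde\beta_k-\beta_k|\le\rho .$$
By (5), we can fix $C_0$ so that $P(\mathcal E^c)\le\alpha/(2m)$.

**Proof of Proposition 1.** With probability at least $1-\alpha$, the event $\mathcal E$ holds and $\max_j|G_j|\le t$. Then $|\hat g_j-g_j|\le t\hat s_j+\rho$ for all $j$.

Suppose that $\beta_{k+1}=\beta_k$. On a coarse grid, $g_k=0$. On a fine grid, $\beta'$ vanishes somewhere in $I_k$ and $|g_j-\beta'(\bar\tau_j)|\le Lh/3$, so $|g_j|\le B+L\,\mathrm{dist}(\bar\tau_j,I_k)$ for every $j$. In both cases cell $k$ is closed.

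If $\beta_k=0$, then $|\tilde\beta_k|\le\rho$, and CFS sets the segment of level $k$ to zero. ∎

### A.2. Upper Bounds

Call window $j$ *silent* if $|\hat g_j|\le t\hat s_j+\rho+B$. For $1\le r\le m$, put
$$t_r=\bar\Phi^{-1}\{1/(2r)\},\qquad y_r=t-t_r>0 .$$
The normal hazard rate at $x$ is at least $x$. Integrating it from $t_r$ to $t$ gives
$$y_r\le\frac{2\{\ell+\log(2m/r)\}}{t+t_r}. \tag{6}$$
We also have $t^2\le C\{\ell+\log(2m/r)\}\log(2r)$. By (4), these two bounds imply
$$\bar sy_r\le C\delta\log(2m/r),\qquad\bar s\{\log(2r)\}^{-1/2}\le C\delta\ell^{-1/2}\log(2m/r). \tag{7}$$

**Lemma 3 (Silent runs).** *Let $r_0\le m$ be a power of two, and put $\Lambda=B+2\rho+\bar sy_{r_0}$. There is a random variable $\Xi\ge0$ with*
$$\|\Xi\|_2\le C\delta\{\ell^{-1/2}\log(2m/r_0)+(r_0/m)^{1/4}\}$$
*such that, on $\mathcal E$, every set $S$ of consecutive silent windows satisfies*
$$h\Big|\sum_{j\in S}g_j\Big|\le h|S|\Lambda+\Xi .$$

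*Proof.* Fix a set $S$ of $r$ consecutive windows, and define the nonrandom number
$$x_S=\bar s^{-1}\Big(\Big|r^{-1}\sum_{j\in S}g_j\Big|-B-2\rho-\bar sy_r\Big)_+ .$$
Suppose that $x_S>0$ and, by symmetry, that the sum is positive. The numbers $u_j=(g_j-B-2\rho)_+/s_j$ have average at least $y_r+x_S$, since $s_j\le\bar s$. On $\mathcal E$, a silent window with $u_j>0$ has $G_j\le t-u_j$.

Apply the Cauchy–Schwarz inequality to the two parities, and then use the concavity of $\log\Phi$:
$$P(\mathcal E,\ S\text{ silent})\le\prod_{j\in S:\,u_j>0}\Phi(t-u_j)^{1/2}\le\Phi(t)^{-r/2}\,\Phi(t_r-x_S)^{r/2}\le2\exp\{-rx_S\Phi'(t_r)/2\}.$$
The last step uses $\Phi(t)^r\ge1-\alpha/4$ and the tangent to $\log\Phi$ at $t_r$. Now $2r\Phi'(t_r)$ is the hazard rate at $t_r$, which is at least $c\{\log(2r)\}^{1/2}$. Therefore $\Omega_S=\bar sx_SI(\mathcal E,\ S\text{ silent})$ satisfies
$$\|\Omega_S\|_2\le C\bar s\{\log(2r)\}^{-1/2}. \tag{8}$$

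Consider the dyadic blocks $\{(i-1)r+1,\dots,ir\}\subset\{1,\dots,m\}$, for $r=1,2,4,\dots,r_0$. Every run is a disjoint union of such blocks, with at most two of each size below $r_0$. The asserted inequality therefore holds with
$$\Xi=hr_0\sum_{|S|=r_0}\Omega_S+2h\sum_{r<r_0}r\Big(\bar sy_r+\max_{|S|=r}\Omega_S\Big),$$
where the sums and the maximum run over dyadic blocks and sizes.

By (7) and (8), the first term has norm at most $C\delta\ell^{-1/2}\log(2m/r_0)$. There are at most $m/r$ blocks of size $r$, so the maximum has norm at most $(m/r)^{1/2}$ times the bound in (8). The second term thus has norm at most
$$C\delta\sum_{r<r_0}(r/m)^{1/2}\log(2m/r)\le C\delta(r_0/m)^{1/4}.\qquad∎$$

**Proof of the upper bounds in Theorems 1 and 2.** Put
$$\Theta=\max_j|\hat g_j-g_j|+t\bar s+\rho+8B .$$
Lemma 2, (4) and (5) give $\|\Theta I(\mathcal E_0)\|_4\le C\delta\log(2m)$.

On a coarse grid, a closed cell has $|\beta_{k+1}-\beta_k|\le w\Theta$. On a fine grid, each point $\tau$ of a closed cell is within $h$ of some center $\bar\tau_j$. For that window, $|\hat g_j|\le t\bar s+\rho+B+Lh$ and $|\beta'(\tau)-g_j|\le4Lh/3$. Hence $|\beta'(\tau)|\le\Theta$.

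In both cases, the true slopes within a segment differ by at most $\Theta$, so
$$\max_k|\hat\beta_k-\beta_k|\le\Theta+\rho+\max_k|\tilde\beta_k-\beta_k| .$$
Using the Cauchy–Schwarz inequality on $\mathcal E_0\setminus\mathcal E$ and the truncation on $\mathcal E_0^c$, we obtain
$$E\{\mathrm{ISE}\cdot I(\mathcal E^c)\}\le C\delta^2(\alpha/m)^{1/2}\log^2(2m)+Cn^{-2}. \tag{9}$$

Next we show that, on $\mathcal E$, levels $k<k'$ in the same segment satisfy
$$|\beta_{k'}-\beta_k|\le\Lambda(\tau_{k'}-\tau_k)+\Xi+4h\Theta. \tag{10}$$
On a coarse grid this follows directly from Lemma 3. On a fine grid, let $S$ consist of the windows supported in $[\tau_k,\tau_{k'}]$. They are silent, because their centers lie in closed cells. The function $h\sum_{j\in S}\psi_j$ takes values in $[0,1]$, vanishes outside $[\tau_k,\tau_{k'}]$, and equals one on $[\tau_k+2h,\tau_{k'}-2h]$. Thus $h|S|\le\tau_{k'}-\tau_k$, and $h\sum_Sg_j$ is within $4h\Theta$ of $\beta_{k'}-\beta_k$. Lemma 3 now gives (10).

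Consider a segment with $r\le K$ levels. The variance of its true slopes is $(2r^2)^{-1}\sum_{k,k'}(\beta_k-\beta_{k'})^2$. If the segment is averaged, (10) therefore bounds its root mean squared error by
$$\Lambda wr/\sqrt{12}+\Xi+4h\Theta+\rho .$$
If it is set to zero, then $|\beta_{k_0}|\le2\rho$ for some $k_0$ in the segment, and $r^{-1}\sum_k(k-k_0)^2\le r^2/3$. Hence, on $\mathcal E$,
$$\mathrm{ISE}^{1/2}\le c_*^{1/2}Kw\Lambda+\Xi+4h\Theta+2\rho, \tag{11}$$
with $c_*=1/12$ for CF and $c_*=1/3$ for CFS.

For Theorem 1, take $r_0\in(m/2,m]$. Then (9) is $O(\delta^2)$, and each term in (11) has $L_2$ norm $O(\delta)$ on $\mathcal E$.

For Theorem 2, fix $\varepsilon\in(0,1)$ and take $r_0\in(\varepsilon m/2,\varepsilon m]$. We have $t^2\sim2(\ell+\log m)$ and $t_{r_0}^2\sim2\log m$. Since $\ell\to\infty$, (6) gives $y_{r_0}\le\{1+o(1)\}\mu(m)$.

* If $K/K^*\to0$, then $B=0$ and $\bar s\mu(m)\sim\eta_1$.
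* If $K/K^*\to\infty$, then $B\sim\eta_2/3$. Also $\|\psi_j\|_2^2=2/(3h)$ and $\log m\sim\frac13\log n$, so $\bar s\mu(m)\sim2\eta_2/3$.

In both cases $\Lambda\le\{1+o(1)\}\eta$ and $\eta\asymp\delta$. Moreover, $Kw\to D$ and $\|\Xi\|_2\le C\delta\{\varepsilon^{1/4}+o(1)\}$. The bound (9) and the remaining terms in (11) are negligible. Letting $\varepsilon\to0$ completes the proof. ∎

**Proof of Proposition 2.** Put $V'=\max_k|\tilde\beta_k-\beta_k|$. By Lemma 2 and (5), $P(V'>\rho_0)\le\alpha$ for $\rho_0=C(\ell/n)^{1/2}$.

If the range of the $\tilde\beta_k$ is at most $2\rho_0$, replace them by their average. In either case, set all values of modulus at most $3\rho_0$ to zero, and truncate to $[-M_1,M_1]$. Both guarantees hold when $V'\le\rho_0$. Each error is at most $\min(V'+5\rho_0,2M_1)$, which gives the risk bound. ∎

### A.3. Lower Bounds

Fix $M'\in(M_0,M)$ and put $\sigma'=\sigma M'/M$. Fix a smooth function $\lambda$ on $[0,1]$ that vanishes on $[0,b]$ and has $\lambda(1)=1$. Let $\mathcal F$ be the set of $L$-Lipschitz functions $f:[0,1]\to[0,\varepsilon_0]$ that vanish outside $(a,b)$. For $f\in\mathcal F$, define $P_f$ by
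$$Y=M'U+\chi(X)\beta_f(U),\qquad\beta_f(\tau)=\int_0^\tau f-\lambda(\tau)\int_0^1f,$$
where $U$ is uniform and independent of $X$.

For small $\varepsilon_0$, the derivative $\beta_f'$ is $L$-Lipschitz and $P_f\in\mathcal P$. The slope of interest is $\beta_f$, with $\beta_f(a)=0$ and $\beta_f'=f$ on $[a,b]$. Every conditional law has support $[0,M']$.

**Lemma 4.** *For $f,f^*\in\mathcal F$, the function $\Delta=dP_{f^*}/dP_f-1$ satisfies*
$$|\Delta|\le C\|f-f^*\|_\infty,\qquad(E_f\Delta^2)^{1/2}\le(1+C\|f^*\|_\infty)\frac{\|f-f^*\|_2}{\sigma'}+C\|f-f^*\|_1 .$$

*Proof.* Let $u$ and $u^*$ be the conditional ranks of $(x,y)$ under the two laws. Then $|u-u^*|\le C\|\beta_f-\beta_{f^*}\|_\infty\le C\|f-f^*\|_1$. The conditional density under $P_f$ is $1/\{M'+\chi(x)\beta_f'(u)\}$. Therefore
$$\Delta=\frac{\chi(x)\{\beta_f'(u)-\beta_{f^*}'(u^*)\}}{M'+\chi(x)\beta_{f^*}'(u^*)}=\frac{\chi(x)\{(f-f^*)(u)+O(\|f-f^*\|_1)\}}{M'+\chi(x)\beta_{f^*}'(u^*)} .$$
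The denominator is at least $M_0$ and equals $M'+O(\|f^*\|_\infty)$. Under $P_f$, the rank $u$ is uniform and independent of $X$, and $E\chi^2=(M'/\sigma')^2$. Both bounds follow. ∎

We now hide flat stretches in an increasing slope. In this subsection, $m$ denotes a number of blocks. Let $\mathcal I$ be an interval made of cells. Divide it into blocks $F_1,\dots,F_m$ of consecutive cells, each of length at most $\bar w$. Whenever $\mathcal I$ contains at least $m$ cells, $\bar w=2D/m$ is possible.

Let $f_0\in\mathcal F$ vanish on $\mathcal I$. For a height $\eta'>0$ and a set $\omega\subset\{1,\dots,m\}$, put
$$f_\omega(\tau)=f_0(\tau)+\min\Big\{\eta',\ L\,\mathrm{dist}\Big(\tau,\ \mathcal I^c\cup\bigcup_{j\in\omega}F_j\Big)\Big\}.$$
The two summands are never both positive, so their sum is their maximum. Thus $f_\omega\in\mathcal F$ when $\eta'\le\varepsilon_0$.

Write $P_\omega$ for the law of the sample under $P_{f_\omega}$. Let $\bar P$ be the joint law of $\omega$ and the sample when each $j$ belongs to $\omega$ independently with probability $\pi$.

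For a given estimator, let $\hat\pi_j$ be the fraction of its splits in $\mathcal I$ that lie in $F_j$. Let $\mathrm{FDP}$ be the fraction of its splits in $\mathcal I$ that are false. These fractions are zero if it has no split in $\mathcal I$. Put
$$v_0^2=\frac n{\sigma'^2}\Big(\eta'^2\bar w+\frac{2\eta'^3}{3L}\Big).$$
The next lemma is a change of measure in the spirit of Brown and Low (1996), applied at whichever block the estimator chooses to split.

**Lemma 5.** *Fix $\varepsilon\in(0,1)$. Suppose that $\eta'\to0$, $\bar w\ge n^{-1/2}$ and $m\le n$. Put $v=Cv_0$ for a sufficiently large constant $C$, and*
$$T=v^2/2+v\{2\log(m/\varepsilon)\}^{1/2}.$$
*For large $n$, every estimator satisfies, for every $\omega$,*
$$P_\omega(\text{split in }\mathcal I)\le\varepsilon+e^T\sum_jE_{\omega\cup\{j\}}\hat\pi_j, \tag{12}$$
*and*
$$\bar P(\text{split in }\mathcal I)\le\varepsilon+e^T\pi^{-1}\bar E(\mathrm{FDP}). \tag{13}$$
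*If $f_0=0$ and $\bar w\to0$, one may take $v=\{1+o(1)\}v_0$.*

*Proof.* We have
$$0\le f_\omega-f_{\omega\cup\{j\}}\le\{\eta'-L\,\mathrm{dist}(\cdot,F_j)\}_+ .$$
The right side has squared $L_2$ norm at most $\sigma'^2v_0^2/n$, and its support has length at most $\bar w+2\eta'/L$. For this pair, Lemma 4 gives $|\Delta|\le C\eta'$ and $nE_\omega\Delta^2\le Cv_0^2$. If $f_0=0$ and $\bar w\to0$, the last constant is $1+o(1)$.

Take $s=\{2\log(m/\varepsilon)\}^{1/2}/v$. Since $E_\omega\Delta=0$, Taylor's formula gives
$$E_\omega(1+\Delta)^{-s}\le1+\tfrac12s(s+1)(1-C\eta')^{-s-2}E_\omega\Delta^2 .$$
For any $v\ge v_0$, we have $s\eta'=O[\{\log n/(n\bar w)\}^{1/2}]\to0$. With $v$ chosen as in the statement, the right side is therefore at most $\exp\{s(s+1)v^2/(2n)\}$. By Markov's inequality,
$$P_\omega\Big(\frac{dP_{\omega\cup\{j\}}}{dP_\omega}<e^{-T}\Big)\le\exp\{-sT+s(s+1)v^2/2\}=\varepsilon/m .$$
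Outside an event of probability $\varepsilon$, all $m$ likelihood ratios are thus at least $e^{-T}$. Since $\sum_j\hat\pi_j=I(\text{split in }\mathcal I)$, this proves (12).

The prior average of $E_{\omega\cup\{j\}}\hat\pi_j$ is $\pi^{-1}\bar E\{I(j\in\omega)\hat\pi_j\}$. All splits in $F_j$ are false when $j\in\omega$, so $\sum_{j\in\omega}\hat\pi_j\le\mathrm{FDP}$. Averaging (12) gives (13). ∎

We also need the loss incurred by not splitting. Suppose that $\mathcal I$ contains $r$ levels. Let $\mathcal I'$ run from the $\lceil r/4\rceil$th smallest of them to the $\lceil r/4\rceil$th largest, so that $|\mathcal I'|\ge|\mathcal I|/2$. Pair the lowest $\lceil r/4\rceil$ levels with the highest. The slope is nondecreasing and $r/K\ge|\mathcal I|/D$. An estimate with no split in $\mathcal I$ therefore has
$$\mathrm{ISE}\ge\frac{|\mathcal I|}{8D}\Big(\int_{\mathcal I'}f_\omega\Big)^2,\qquad\text{where}\quad\int_{\mathcal I'}f_\omega\ge\eta'\Big(\sum_{j\notin\omega}|F_j\cap\mathcal I'|-\frac{2m\eta'}L\Big). \tag{14}$$

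**Proof of the lower bound in Theorem 1.** We use only that $E_P(\mathrm{FDP})\le\alpha$ on $\mathcal P$. Take
$$\mathcal I=[a,b],\quad f_0=0,\quad m=\lfloor\bar K\rfloor-1,\quad\bar w=2D/m,\quad\eta'=c_0\delta,\quad\varepsilon=0.1,\quad\pi=1/2,$$
with $c_0\le1$. The hypotheses of Lemma 5 hold uniformly in $K$ and $\alpha$. By (4),
$$m\eta'\le Cc_0,\qquad v^2\le Cc_0^2\ell^2/(\ell+\log\bar K).$$
Choose $c_0$ so small that $T\le\ell/10$ and $2m\eta'/L\le D/8$. Then (13) gives
$$\bar P(\text{split})\le0.1+2\alpha^{0.9}<0.4 .$$

The set $\omega$ and its complement have the same law. Hence $\sum_{j\notin\omega}|F_j\cap\mathcal I'|\ge D/4$ with probability at least $1/2$. By (14), $\mathrm{ISE}\ge(\eta'D/8)^2/8$ with $\bar P$-probability at least $0.1$. The maximum risk is at least the average risk, so $R_F\ge c\delta^2$. ∎

**Proof of the lower bounds in Theorem 2.** Fix a small $\varepsilon>0$. Take $\mathcal I=[a,b]$, $f_0=0$ and $\eta'=(1-\varepsilon)\eta$.

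If $K/K^*\to0$, let the blocks be the cells, take $\bar w=w$, and put $x=K$. By (4), $\eta/w\to0$. Hence
$$v\sim(1-\varepsilon)(\sigma/\sigma')\mu(x).$$
If $K/K^*\to\infty$, put $x=n^{1/3}$, $m=\lceil1/(\varepsilon_1\eta)\rceil$ for a fixed $\varepsilon_1>0$, and $\bar w=2D/m$. This is possible because $K\eta\to\infty$. By (3),
$$v^2\le\{1+o(1)\}(1-\varepsilon)^2(\sigma/\sigma')^2(1+3LD\varepsilon_1)\mu(x)^2 .$$

Choose $M'$ close to $M$ and $\varepsilon_1$ small. In both cases, $v\le(1-\varepsilon/2)\mu(x)$ for large $n$. Also $m\eta=O(1)$ and $\log(m/\varepsilon)\sim\log x$. The identity
$$\mu(x)^2/2+\mu(x)(2\log x)^{1/2}=\ell$$
now gives $T\le\{1-\varepsilon/2+o(1)\}\ell$, so $\alpha e^T\to0$. For every fixed $\pi>0$, (13) and $E_P(\mathrm{FDP})\le\alpha$ yield
$$\bar P(\text{split})\le\varepsilon+o(1).$$

The true slope is close to a line. Indeed,
$$\sup_{a\le\tau\le b}|\beta_{f_\omega}(\tau)-\eta'(\tau-a)|=\int_a^b(\eta'-f_\omega)\le\frac{\eta'^2}L+\sum_{j\in\omega}\eta'\Big(|F_j|+\frac{\eta'}L\Big).$$
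The prior mean of the right side is $\eta'\{o(1)+\pi(D+m\eta'/L)\}$. For a small fixed $\pi$, this is eventually at most $\varepsilon^2\eta$. By Markov's inequality, the supremum is at most $\varepsilon\eta$ with probability at least $1-\varepsilon$.

The variance of the grid points is at least $D^2/12$. Thus, with $\bar P$-probability at least $1-2\varepsilon-o(1)$, the estimate is constant and
$$\mathrm{ISE}^{1/2}\ge\eta'D/\sqrt{12}-\varepsilon\eta .$$
Under (2), we also have $\hat\beta_1=0$ with probability at least $1-\alpha$, because $\beta_1=0$. The constant is then zero. Since $K^{-1}\sum_k(\tau_k-a)^2\ge D^2/3$, we may replace $\sqrt{12}$ by $\sqrt3$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

**Proof of Theorem 3.** We place successive perturbations on disjoint intervals, as is usual for individual lower rates (Györfi et al., 2002, Chapter 3). Put $\delta_n^2=q_n/(n\log q_n)$, so that $q_n\delta_n\le C$. Fix disjoint closed intervals $J^{(1)},J^{(2)},\dots$ of positive length in $[a,b]$.

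Start with $f^{(0)}=0$. Suppose that $f^{(i-1)}\in\mathcal F$ has been chosen and vanishes outside the first $i-1$ intervals. With $i$ fixed and $n\to\infty$, apply Lemma 5 with $f_0=f^{(i-1)}$ and with $\mathcal I$ the union of the cells contained in $J^{(i)}$. Take
$$m\asymp q_n,\qquad\bar w=2D/m,\qquad\eta'=\kappa_n^{1/4}\delta_n,\qquad\varepsilon=1/(10i),\qquad\pi=1-\varepsilon .$$
Then $m\eta'\to0$ and $v^2=O(\kappa_n^{1/2}/\log q_n)$, so $T\to0$. Since $\mathrm{FDP}\le I(\text{false split in }\mathcal I)$, (13) gives, for large $n$,
$$\bar P(\text{split in }\mathcal I\text{, but no false split in }\mathcal I)\le\varepsilon+e^T/\pi-1\le3\varepsilon .$$

By Chebyshev's inequality, $\sum_{j\notin\omega}|F_j\cap\mathcal I'|\ge\varepsilon|\mathcal I'|/2$ with probability tending to one. For such $\omega$, the bound in (14) is at least $c_i\kappa_n^{1/2}\delta_n^2$, with $c_i>0$ free of $n$. This eventually exceeds $\kappa_n\delta_n^2$.

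We can therefore choose an arbitrarily large $n_i$ and one such $\omega$ for which the event
$$\mathcal A_i=\{\text{no split in }\mathcal I,\text{ or a split at a cell of }\mathcal I\text{ on which }f_\omega\equiv0\}$$
has $P_\omega$-probability at least $1-1/i$ at sample size $n_i$. Set $f^{(i)}=f_\omega$. For $i\ge2$, take $n_i>n_{i-1}$ so large that $\eta'\le2^{-i}/n_{i-1}$.

The limit $f=\lim_if^{(i)}$ belongs to $\mathcal F$, and $\|f-f^{(i)}\|_\infty\le2^{-i}/n_i$. By Lemma 4, the laws of $n_i$ observations under $P_f$ and $P_{f^{(i)}}$ differ by at most $C2^{-i}$ in total variation. Hence $P_f(\mathcal A_i)\to1$.

Finally, $f=f^{(i)}$ on $J^{(i)}$, and both the falseness of splits in $\mathcal I$ and the bound (14) depend only on this restriction. Under $P_f$, the event $\mathcal A_i$ therefore implies a false split or $\mathrm{ISE}>\kappa_{n_i}\delta_{n_i}^2$. This proves the first assertion. The second follows by taking $\kappa_n=(\log q_n/q_n)^{1/2}$. ∎

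**Proof of Proposition 3.** Take $\mathcal I=[a,b]$, $f_0=0$, $\varepsilon=0.1$, and
$$m=\max(1,\lfloor q/10\rfloor),\qquad\bar w=2D/m,\qquad\eta'=c_0\{q/(n\log q)\}^{1/2}.$$
Then $m\alpha\le0.1$, $m\eta'\le Cc_0$ and $v^2\le Cc_0^2/\log q$. For small $c_0$, we have $T\le1$ and $2m\eta'/L\le D/4$.

The distribution indexed by $\omega=\{j\}$ belongs to $\mathcal P_1$, so $E_{\{j\}}\hat\pi_j\le\alpha$. By (12),
$$P_\emptyset(\text{split})\le0.1+0.1e^T<0.4 .$$
The slope under $P_\emptyset$ is strictly increasing on $[a,b]$, and (14) gives $E_\emptyset(\mathrm{ISE})\ge c\eta'^2$. ∎
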